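# INTEGER PROGRAMMING WITH 2-VARIABLE EQUATIONS AND 1-VARIABLE INEQUALITIES IN QUASI-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that solves integer programs with 2-variable equations and 1-variable inequalities in time $O(G(N)+M(N)\log n)$ on a random access machine. Here $N$ is the number of input bits, $n$ is the number of variables, and $M$ and $G$ bound the time for multiplication and for extended gcd. The running time is thus in $O(M(N)\log N)$, which is Schönhage's bound for a single gcd. The previous bound was $O(N^2)$. Since a solution can have quadratic length, the algorithm returns the optimal value and specifies an optimal solution by one coordinate in each connected component of the system.

## 1. Introduction

We show that integer programs with 2-variable equations and 1-variable inequalities can be solved deterministically in quasi-linear time. An instance is given by

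- variables $x_1,\dots,x_n$,
- equations $ax+by=c$ between two variables $x,y$, with $a,b,c\in\mathbb Q$,
- bounds $x\le u$ or $x\ge l$ on single variables, with $u,l\in\mathbb Q$, and
- objective coefficients $w_1,\dots,w_n\in\mathbb Q$.

One has to maximize $\sum_i w_ix_i$ over the *integer* points that satisfy all constraints.

Bodirsky, Nordh and von Oertzen [4] solved this problem in time $O(N^2)$ for inputs of $N$ bits, and we know of no later improvement. They observed that a single equation already involves a gcd, and asked whether the whole problem can be solved within the time of a gcd computation. A result of this kind is known for integer programs with two variables *in total* and a fixed number of constraints [8]. Over the rationals, 2-variable equations can be solved with a linear number of arithmetic operations [1], but each operand may have $\Theta(N)$ bits.

Our algorithm (Theorem 5) runs on a random access machine in time
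$$O\big(G(N)+M(N)\log n\big),$$
where $M(N)$ and $G(N)$ bound the time for multiplication and for extended gcd of $N$-bit integers. With Schönhage's algorithm [12] this is $O(M(N)\log N)$, and with the multiplication algorithm of [9] it is $O(N\log^2N)$.

This answers the question of [4] for the best published gcd bound that we know of. It is not a reduction to gcd alone, because with a faster gcd algorithm the second term could dominate. That term is the usual cost of multiplying $n$ integers of total length $N$, which is itself a special case of the problem: maximize $x_n$ subject to $x_1=a_1$ and $x_i=a_ix_{i-1}$ for $i\geq 2$.

Any subquadratic algorithm needs a compact output. The system $x_1=1$, $x_i=2x_{i-1}$ has size $\Theta(n)$, while its only solution has $\Theta(n^2)$ bits. We return the exact optimal value, together with the value of one variable in each connected component. These values determine the solution. If the full solution has $L$ bits, it can be listed in additional time $O(M(N+L))$ (Corollary 6).

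As in [4], we first remove cycles, then describe the integer solutions by one congruence, and finally optimize along a line. The first two steps require new algorithms.

For the first step, we cannot afford to express every variable in terms of a fixed one. Instead we find equations that lie on cycles of small total bit size, and test them in batches that share most of their arithmetic. Suppressing vertices of degree two and charging a short cycle to a deleted edge is the idea behind Rizzi's cycle bases [11], whose weight is $O(\log n)$ times the weight of the graph. Evaluating the cycles of such a basis separately would cost one more logarithmic factor than we allow. We also use Awerbuch's ball growing [2], and we cut a minimum spanning tree into pieces for each weight class, as is done for light spanners [6].

For the second step, we use a recursion that computes gcds only of numbers about as long as a single input equation. It is modelled on remainder trees (see [3]), in particular on the accumulating remainder tree of Costa, Gerbicz and Harvey [7]. In our setting the factors to be accumulated are not known in advance, and are discovered at the leaves.

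## 2. Preliminaries

As in [4], $N$ is the total length of the binary encodings of the numbers in the input. In particular there are at most $N$ variables and at most $N$ constraints. We use a random access machine with words of $O(\log N)$ bits, and the name of a variable occupies one word. Logarithms are binary, and inside an $O$-term they are taken to be at least $1$.

Let $M(k)$ bound the time to multiply two $k$-bit integers. Let $G(k)$ bound the time to compute, for $k$-bit integers $a,b$, their gcd $g$ and integers $\lambda,\lambda'$ with $\lambda a+\lambda'b=g$. For $F\in\{M,G\}$ we make the usual assumptions that $F(k)\ge k$, that $F(k)/k$ is nondecreasing, and that $F(2k)=O(F(k))$.

Division with remainder takes time $O(M(k))$, and one can take $G(k)=O(M(k)\log k)$ [5, 12]. One can take $M(k)=O(k\log k)$, even when counting bit operations [9]. A recent preprint [10] gives a slightly smaller bound, which we do not need. Outside the arithmetic subroutines our algorithm uses $O(N\log n)$ word operations. So the bound $O(N\log^2N)$ also holds if each of these is charged $O(\log N)$.

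Put $\mu=M(N)/N$. An addition, multiplication or division of $k$-bit integers with $k=O(N)$ takes time $O(\mu k)$. Fractions are not reduced unless we say so, and they are compared by cross-multiplication.

For an integer matrix or vector $A$, let $\|A\|$ be the sum of the absolute values of its entries. The *weight* of $A$ is $\operatorname{wt}(A)=\lceil\log(1+\|A\|)\rceil$. Since $\|AB\|\le\|A\|\,\|B\|$, we have $\operatorname{wt}(AB)\le\operatorname{wt}(A)+\operatorname{wt}(B)$.

By a *map* we mean a bijection of $\mathbb R$ of the form
$$f(\xi)=\frac{a\xi+c}{b},\qquad a,b,c\in\mathbb Z,\quad ab\ne0,$$
stored as the matrix $\left(\begin{smallmatrix}a&c\\0&b\end{smallmatrix}\right)$. Composition is matrix multiplication. The inverse is stored as the adjugate $\left(\begin{smallmatrix}b&-c\\0&a\end{smallmatrix}\right)$, which has the same weight.

The *halving tree* of $[1,\ell]=\{1,\dots,\ell\}$ has this interval as its root. Each interval $I$ with more than one element has two children, a first half $J$ and a second half $K$, whose lengths differ by at most one.

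We need two standard lemmas, the first on product trees [3] and the second on ball growing [2].

**Lemma 1.** *Let $A_1,\dots,A_\ell$ be nonsingular integer matrices of a fixed dimension, with $\ell=O(n)$ and total weight $W=O(N)$. The products $A_{[i,j]}=A_j\cdots A_i$, for all intervals $[i,j]$ of the halving tree, can be computed in time $O(\mu W\log n)$.*

*Proof.* Computing $A_I=A_KA_J$ takes time $O(\mu\sum_{i\in I}\operatorname{wt}(A_i))$. The intervals on one level are disjoint, and there are $O(\log n)$ levels. □

**Lemma 2.** *The vertices of a multigraph, with loops allowed, can be partitioned in linear time into clusters, each with a rooted spanning tree, such that*

1. *at least half of all edges are inner edges, that is, have both ends in one cluster, and*
2. *the tree of a cluster with $h$ inner edges has depth at most $\log(h+1)$.*

*Proof.* Run a breadth-first search from any vertex. Let $h_i$ be the number of edges inside the ball of radius $i$, and let $o_i$ be the number of edges leaving it. Stop at the first $d$ with $o_d\le h_d$. Make this ball a cluster, with the search tree as its tree, remove it, and repeat.

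For $i<d$ we have $h_{i+1}\ge h_i+o_i\ge2h_i+1$. Hence $h_d\ge2^d-1$, which gives (2). Summing $o_d\le h_d$ over the clusters gives (1). Each search inspects only edges that disappear with its cluster, so the total time is linear. □

## 3. Elimination of cycles

We first clear the denominators in each equation. This takes time $O(M(N))$ and leaves the total size in $O(N)$. An equation of the form $Ax=B$ is called *unary*. If $A\neq0$ it amounts to two bounds on $x$, and otherwise it is trivially true or false. So we may assume that every input equation has two distinct variables with nonzero coefficients.

The *graph* of the system has the variables as vertices and these equations as edges. An edge traversed from $x$ to $y$ reads $y=f(x)$ for a map $f$, and in the other direction it carries $f^{-1}$. Its weight is $\operatorname{wt}(f)\ge1$. The weight of a walk or of a set of edges is the sum of the edge weights, so the whole graph has weight $O(N)$. The *map of a walk* is the composition of the maps along it. In this section and the next, the graph is connected.

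**Proposition 3.** *For a connected system one can compute, in time $O(M(N)\log n)$, a spanning tree of its graph and unary equations of total size $O(N)$ with the following property. The equations of the tree together with the unary equations have the same real solutions as the original equations.*

*Proof.* Among parallel edges keep a lightest one, say $y=f_0(x)$. Replace each other one, $y=f(x)$, by $f(x)=f_0(x)$. After cross-multiplication this is a unary equation of size $O(\operatorname{wt}(f))$. Parallel edges can be grouped by radix sort, so all this takes time $O(M(N))$. The graph now has $m\le\min(n^2,N)$ edges.

The algorithm proceeds in phases. Suppose the current graph is connected and has $n-1+k$ edges, with $k\ge1$. A phase deletes at least $k/8$ edges, keeps the graph connected, and adds unary equations so that the set of real solutions is unchanged.

*Step 1: the kernel.* The *core* of the current graph is what remains after repeatedly removing vertices of degree one. (This removal does not delete equations from the system.) The *nodes* are the vertices of degree at least three in the core. If $k=1$, the core is a cycle, and we instead declare one of its vertices to be the only node.

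The core splits into edge-disjoint paths, possibly closed, that join nodes and have no node in their interior. We call these paths *links*. The nodes and links form a connected multigraph, the *kernel*. If it has $p$ nodes, then it has $p-1+k$ links. For $k\ge2$, counting degrees gives $3p\le2(p-1+k)$. Hence $p\le2k$ in all cases.

Compute a minimum spanning tree $T$ of the kernel with respect to the weights of the links. It has fewer than $2k$ links, and exactly $k$ links lie outside it.

*Step 2: weight classes.* For $j\ge0$, let $E_j$ be the set of links outside $T$ with weight in $(2^{j-1},2^j]$. Let $F_j$ be the forest consisting of all nodes and of the links of $T$ with weight at most $2^j$. Since $T$ is a minimum spanning tree, the two ends of any link in $E_j$ are connected in $F_j$.

Call $j$ *dense* if $E_j\neq\emptyset$ and $\operatorname{wt}(F_j)\le8\cdot2^j|E_j|$. We have
$$\sum_{j\ge0}\frac{\operatorname{wt}(F_j)}{2^j}=\sum_{e\in T}\ \sum_{j:\,2^j\ge\operatorname{wt}(e)}\frac{\operatorname{wt}(e)}{2^j}\le2|T|\le4k .$$
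So the classes that are not dense contain at most $k/2$ links in total, and
$$\sum_{j\text{ dense}}|E_j|\ge k/2. \tag{1}$$
Steps 3 and 4 are carried out for each dense $j$, always with the same kernel and the same $T$. Fix such a $j$, and write $\omega=2^j$ and $q=|E_j|$. Note that $\omega q\le2\operatorname{wt}(E_j)=O(N)$.

*Step 3: pieces and clusters.* Root each tree of $F_j$ and visit its nodes from the leaves upwards. If a non-root node is the start of a downward path of uncut links with weight at least $48\omega$, cut the link to its parent.

The components left by these cuts are the *pieces*, and the highest node of a piece is its *top*. Inside a piece, every node is joined to the top by a path of weight less than $49\omega$. The piece directly below a cut link has weight at least $48\omega$. Hence the number $r$ of cut links satisfies
$$r\le\frac{\operatorname{wt}(F_j)}{48\omega}\le\frac q6 .$$

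Let $H$ be the multigraph whose vertices are the pieces and whose $q+r$ edges are the links in $E_j$ and the cut links. The cut links form a forest in $H$ that connects the ends of every edge of $H$. Therefore every forest in $H$ has at most $r$ edges.

Apply Lemma 2 to $H$. Call a link of $E_j$ *selected* if it is an inner edge and does not belong to a cluster tree. There are at least $(q+r)/2$ inner edges. At most $r$ of them are cut links, and at most $r$ belong to cluster trees. So the number of selected links is at least
$$\frac{q+r}{2}-2r\ge\frac q4. \tag{2}$$

*Step 4: replacing equations.* Let $e$ be an edge of $H$, traversed from a piece $P$ to a piece $Q$, where possibly $P=Q$. Consider the walk in the current graph that descends from the top of $P$ to $e$, follows $e$, and climbs to the top of $Q$. It has at most $3n$ edges and weight less than $99\omega$. Compute its map $\psi_e$ by Lemma 1.

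Now take a cluster, and let $z$ be the variable at the top of its root piece. For the root piece $P$, let $\varphi_P$ be the identity. For an edge $e$ of the cluster tree from a parent $P$ to a child $Q$, compute $\varphi_Q=\psi_e\circ\varphi_P$ by one matrix product.

For each selected link $e$ of the cluster, say from $P$ to $Q$, delete one edge of the path $e$ from the current graph, and form the unary equation
$$\psi_e(\varphi_P(z))=\varphi_Q(z). \tag{3}$$
All equations (3) of the cluster have the form $Az=B$ with the same variable $z$, and we combine them into at most one. Discard those that read $0=0$. If one reads $0=B$ with $B\ne0$, keep only $0z=1$. Otherwise compare each remaining equation with the first by cross-multiplication. Keep the first if all agree, and keep $0z=1$ if not. This completes the phase.

*Correctness.* Let $\Sigma$ be the set of edge equations that survive the phase. It contains all edges of the links in $T$, all edges of the links in cluster trees (of every dense class), and all but one edge of each selected link. In particular the graph stays connected.

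Consider a real solution of $\Sigma$. In each cluster, the top of a piece $P$ has the value $\varphi_P(z)$. For a selected link $e$, the walk defining $\psi_e$ uses the deleted edge of $e$ exactly once, and all its other edges lie in $\Sigma$. Since all maps are bijections, the deleted equation holds if and only if $\psi_e$ sends the value at the start of the walk to the value at its end. This is equation (3). So the phase preserves the set of real solutions.

By (1) and (2), the phase deletes at least $k/8$ edges. After $O(\log n)$ phases only a spanning tree is left.

*Cost of one dense class.* The maps $\psi_e$ take time $O(\mu\omega q\log n)$ in total. Consider a cluster with $h\ge1$ inner edges and depth $d$. Its remaining work consists of $O(h)$ arithmetic operations on numbers of $O(\omega(d+1))$ bits. Since $d\le\log(h+1)$, this length is in $O(\omega\log n)$. It is also in $O(\omega h)$, and hence in $O(N)$. Thus the cluster takes time $O(\mu\omega h\log n)$ and contributes at most one unary equation, of size $O(\omega h)$. A cluster without inner edges needs no arithmetic.

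Summing over the clusters, the arithmetic for the class takes time $O(\mu\omega q\log n)$, and the class contributes unary equations of total size $O(\omega q)$.

*Total cost.* By (2), the selected links of the class have total weight at least $\omega q/8$. The interior vertices of a link have degree two in the core. So once one edge of a link is deleted, none of its other edges belongs to any later core. Each edge therefore lies in a selected link at most once during the whole algorithm. It follows that
$$\sum\omega q=O(N),$$
where the sum ranges over all dense classes of all phases. So all arithmetic takes time $O(\mu N\log n)=O(M(N)\log n)$, and the unary equations have total size $O(N)$.

It remains to count the graph operations. A phase needs $O(m)$ steps for the kernel, $O(k\log n)$ steps for $T$, and $O(k)$ steps for each of the $O(\log N)$ classes. Since $k$ decreases geometrically, the total is $O(m\log N)$. Finally, $m\log N=m\log m+m\log(N/m)\le m\log m+N=O(N\log n)$. □

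## 4. A congruence for the integer solutions

We now turn the spanning tree into a sequence of maps. Choose a root, and let $v_1,\dots,v_\ell$, with $\ell=2n-1$, be a closed walk from the root that traverses each tree edge once in each direction. Let $f_1$ be the identity, and for $i\geq2$ let $f_i$ be the map of the step from $v_{i-1}$ to $v_i$. These maps have total weight $O(N)$. Write $f_{[i,j]}=f_j\circ\dots\circ f_i$.

For every real $\xi$, the tree equations have exactly one solution in which the root has the value $\xi$. In this solution $v_i$ has the value $f_{[1,i]}(\xi)$. Every variable occurs on the walk, so the next proposition describes all integer solutions of the tree equations.

**Proposition 4.** *Let $f_1,\dots,f_\ell$ be maps of total weight $O(N)$, with $\ell=O(n)$, and let*
$$S=\{\xi\in\mathbb Z: f_{[1,i]}(\xi)\in\mathbb Z\text{ for }i=1,\dots,\ell\}.$$
*In time $O(G(N)+M(N)\log n)$ one can either find that $S$ is empty, or compute integers $0\le\sigma<\tau$ of $O(N)$ bits with $S=\sigma+\tau\mathbb Z$.*

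*Proof.* Change signs so that each $f_i$ has a positive denominator. By Lemma 1, compute $f_I(\xi)=(a_I\xi+c_I)/b_I$ for every interval $I$ of the halving tree. Here $b_I$ is the product of the denominators of the $f_i$ with $i\in I$. Let $W_I$ be the total weight of these maps. For $I=[i,j]$ put
$$S_I=\{\xi\in\mathbb Z: f_{[i,k]}(\xi)\in\mathbb Z\text{ for all }k\in I\}.$$
We use two facts.

(a) Whether an integer $\xi$ lies in $S_I$ depends only on $\xi\bmod b_I$. Indeed, the denominator of each $f_{[i,k]}$ divides $b_I$.

(b) If $I$ has first half $J$ and second half $K$, then $\xi\in S_I$ if and only if $\xi\in S_J$ and $f_J(\xi)\in S_K$.

We describe a procedure $\operatorname{Refine}(I,s,t)$, for integers $0\le s,t<b_I$, that determines the set
$$\{z\in\mathbb Z: s+tz\in S_I\}.$$
It either reports that this set is empty, or returns $(\sigma,\tau)$ with $0\le\sigma<\tau\le b_I$ such that the set is $\sigma+\tau\mathbb Z$. By (a), the call with $I=[1,\ell]$, $s=0$ and $t=1\bmod b_I$ computes $S$.

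Suppose $I$ has one element, with map $(a\xi+c)/b$. The condition on $z$ is
$$atz\equiv-(as+c)\pmod b .$$
One extended gcd computation gives $g=\gcd(at,b)$ and a residue $\lambda$ modulo $b$ with $\lambda at\equiv g\pmod b$. If $g$ does not divide $as+c$, the set is empty. Otherwise return
$$\tau=b/g,\qquad\sigma=\big(-\lambda(as+c)/g\big)\bmod\tau .$$
This includes the case $t=0$, in which $g=b$.

Now suppose $I$ has halves $J$ and $K$. If either of the two calls below reports the empty set, we report the same. First compute
$$(\sigma_1,\tau_1)=\operatorname{Refine}(J,\ s\bmod b_J,\ t\bmod b_J).$$
By (a), we have $s+tz\in S_J$ exactly when $z=\sigma_1+\tau_1z'$ for an integer $z'$. For such $z$,
$$f_J(s+tz)=s'+t'z',\qquad\text{where}\quad s'=\frac{a_J(s+t\sigma_1)+c_J}{b_J},\quad t'=\frac{a_Jt\tau_1}{b_J}.$$
The map $f_J$ takes integer values on $S_J$. Taking $z'=0$ and $z'=1$ shows that $s'$ and $t'$ are integers, so both are obtained by exact division. Next compute
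$$(\sigma_2,\tau_2)=\operatorname{Refine}(K,\ s'\bmod b_K,\ t'\bmod b_K).$$
By (a) and (b), the required set consists of the numbers $\sigma_1+\tau_1z'$ with $z'\in\sigma_2+\tau_2\mathbb Z$. We return
$$\sigma=\sigma_1+\tau_1\sigma_2,\qquad\tau=\tau_1\tau_2 ,$$
which satisfy $0\le\sigma<\tau\le b_Jb_K=b_I$. Correctness follows by induction.

Each interval $I$ is visited at most once. Apart from recursive calls and gcds, the visit performs a constant number of arithmetic operations on numbers of $O(W_I)$ bits. This takes time $O(\mu N)$ per level, and $O(M(N)\log n)$ in total. Gcds are computed only at the leaves, on numbers of total length $O(N)$. Since $G(k)/k$ is nondecreasing, together they take time $O(G(N))$. □

## 5. Finding the optimum

It remains to transfer the bounds and the objective function to the root. Transferring the bounds one by one could produce $\Theta(N^2)$ bits, so we use the halving tree once more.

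**Theorem 5.** *There is a deterministic algorithm that, given an integer program of size $N$ with $n$ variables, 2-variable equations and 1-variable inequalities, decides whether it is infeasible, unbounded, or has an optimal solution. In the last case it returns the optimal value, and the value in an optimal solution of one variable from each connected component. In the model of Section 2 its running time is*
$$O\big(G(N)+M(N)\log n\big).$$
*In particular, time $O(M(N)\log N)$ suffices.*

*Proof.* Assume first that the system is connected. Apply Proposition 3. If one of the resulting unary equations is trivially false, the program is infeasible. Otherwise turn the nontrivial ones into bounds. Round upper bounds down and lower bounds up, and keep the strongest bound of each kind for each variable. This takes time $O(M(N))$.

Form the walk $v_1,\dots,v_\ell$ of Section 4 and apply Proposition 4. Unless the program is found infeasible, we obtain the set $\sigma+\tau\mathbb Z$ of root values that give integer solutions of the tree equations.

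If position $i$ is the first visit of the walk to the variable $v_i$, let $B_i\subseteq\mathbb R$ be the interval defined by its bounds, and let $\gamma_i$ be its objective coefficient. At all other positions let $B_i=\mathbb R$ and $\gamma_i=0$. These data have total size $O(N)$.

*The bounds.* For an interval $I=[i,j]$ of the halving tree put
$$D_I=\{\xi\in\mathbb R:f_{[i,k]}(\xi)\in B_k\text{ for all }k\in I\}.$$
This is a closed interval, possibly empty or unbounded. We compute these sets from the leaves upwards, using
$$D_{[i,i]}=f_i^{-1}(B_i),\qquad D_I=D_J\cap f_J^{-1}(D_K).$$
A finite endpoint is stored as the vector of its numerator and denominator. Applying $f_J^{-1}$ multiplies this vector by the adjugate matrix, and the two endpoints change roles if $f_J$ is decreasing. An intersection only compares endpoints and selects among them.

By induction, each finite endpoint of $D_I$ arises from an endpoint of a single $B_k$, with $k\in I$, through multiplication by the adjugates of $f_k,\dots,f_i$, each used once. Its length is therefore at most linear in the total size of the maps and bounds at the positions of $I$. So each level takes time $O(\mu N)$, and we obtain $D=D_{[1,\ell]}$ in time $O(M(N)\log n)$.

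*The objective function.* Suppose $f_i(\xi)=(a\xi+c)/b$ and $\gamma_i=p/q$. In homogeneous coordinates, the transformation $(\xi,\eta)\mapsto(f_i(\xi),\,\eta+\gamma_if_i(\xi))$ has the matrix
$$\begin{pmatrix}aq&0&cq\\ ap&bq&cp\\0&0&bq\end{pmatrix}.$$
These matrices have total weight $O(N)$, so Lemma 1 gives their product in time $O(M(N)\log n)$. The composed transformation sends $(\xi,0)$ to a point with second coordinate $\sum_i\gamma_if_{[1,i]}(\xi)$, which is the objective value. Thus we can read off fractions $\alpha,\beta$ of $O(N)$ bits such that the objective value is $\alpha\xi+\beta$.

*The optimum.* The feasible solutions correspond bijectively to the integers $z$ with $\sigma+\tau z\in D$. If $D$ is empty, there are none. Otherwise let $l^*\le u^*$ be the endpoints of $D$, possibly infinite. The condition becomes
$$\left\lceil\frac{l^*-\sigma}{\tau}\right\rceil\le z\le\left\lfloor\frac{u^*-\sigma}{\tau}\right\rfloor .$$
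If this range is empty, the program is infeasible. If not, take its largest element when $\alpha>0$ and its smallest element when $\alpha<0$. If the required element does not exist, the program is unbounded. When $\alpha=0$, take a finite end of the range, or $z=0$ if there is none. The root value $\xi=\sigma+\tau z$ and the optimal value $\alpha\xi+\beta$ have $O(N)$ bits and are computed in time $O(M(N))$.

*Several components.* Solve each component separately. Their sizes sum to $O(N)$, so by our assumptions on $M$ and $G$ their running times sum to $O(G(N)+M(N)\log n)$. The program is infeasible if some component is infeasible. Otherwise it is unbounded if some component is unbounded.

In the remaining case we add the optimal values of the components, which are at most $n$ fractions of total size $O(N)$. Adding them is a composition of translations, so Lemma 1 applies. One more gcd brings the sum to lowest terms. □

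The full solution can be recovered in time quasi-linear in the combined length of input and output.

**Corollary 6.** *If the optimal solution specified in Theorem 5 has $L$ bits in total, then all its coordinates can be listed in additional time $O(M(N+L))$. They can also be listed in additional time $O(N^2)$.*

*Proof.* Propagate the root values down the spanning trees. Let $y=f(x)$ be the edge from a parent $x$ to a child $y$, and let $L_y$ be the length of the value of $y$. Since $x=f^{-1}(y)$ is an integer, its value has $O(L_y+\operatorname{wt}(f))$ bits. So $y$ is computed in time $O(M(L_y+\operatorname{wt}(f)))$, and these times sum to $O(M(N+L))$.

Every coordinate has $O(N)$ bits. With schoolbook arithmetic the same step therefore takes time $O(N\operatorname{wt}(f))$, which gives the second bound. □

The method also covers mixed-integer programs.

**Corollary 7.** *Theorem 5 remains true if only a prescribed subset of the variables has to be integer. For a component without integer variables, the returned coordinate is a fraction.*

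*Proof.* Proposition 3 and the computation of $D$, $\alpha$ and $\beta$ are valid over the reals. We no longer round the bounds. To find the strongest ones, bucket sort all bounds by size and scan them in increasing order. Each comparison then takes time $O(\mu k)$, where $k$ is the size of the bound just read.

In a component without integer variables, maximize $\alpha\xi+\beta$ over $D$. In any other component, choose an integer variable as the root. Use Lemma 1 to compose the maps between consecutive visits of the walk to integer variables, and apply Proposition 4 to the resulting sequence. This gives the admissible root values $\sigma+\tau\mathbb Z$, and the rest of the proof is unchanged. □
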